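\documentclass{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\paragraph{Proof.}}{\hfill$\square$\medskip}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\sD}{\mathsf D}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sB}{\mathsf B}
\newcommand{\sI}{\mathsf I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}

\title{Well-posedness and convergence analysis of the Interface Control Domain Decomposition (ICDD) method for Stokes--Darcy flow in isotropic media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
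\maketitle

\begin{abstract}
The Interface Control Domain Decomposition (ICDD) method couples the Stokes and Darcy equations on overlapping subdomains by matching the velocity on one interface and the pressure on the other. This coupling is in general not contractive, but we show that it satisfies an exact energy identity. We work in two and three dimensions, with closed or periodic interfaces and a scalar permeability $K$. If $K$ is constant and $\sqrt K$ is smaller than the distance $L$ between the porous medium and the no-slip walls of the fluid, the coupled problem is well posed on Lipschitz domains for every overlap width $\delta>0$. Slowly varying permeabilities are also covered, whereas anisotropy can make the problem singular. For $C^2$ subdomains and constant $K$ with $\sqrt K<L/2$, GMRES needs $\mathcal O(1+\sqrt K/\delta)$ iterations up to a logarithm, and this order is attained. The bound extends to non-matching $hp$-FEM with locally averaged data transfer, on meshes that are fine enough with respect to the overlap. For smooth data and a thin uniform overlap with $K\le\delta$, the ICDD solution is within $\mathcal O(\delta^2+K)$ of Saffman's slip model with slip length $\delta$. Together with a known homogenization theorem, this proves convergence to the pore-scale flow over a flat periodic bed of symmetric obstacles in 2D, and identifies the optimal overlap.
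\end{abstract}

\section{Introduction}

A free fluid adjacent to a porous medium is usually modelled by the Stokes and Darcy equations, joined at a sharp interface by conditions that go back to Beavers and Joseph \cite{BJ} and Saffman \cite{Saffman}. The \emph{Interface Control Domain Decomposition} (ICDD) method \cite{DGQ13}, a descendant of the virtual control techniques of \cite{GDP,LP}, offers an alternative. The two models are solved on overlapping subdomains and exchange only Dirichlet data, so that no interface law has to be supplied and existing solvers can be used unchanged.

Discacciati, Gervasio and Quarteroni \cite{DGQ26} recently studied the convergence of ICDD when the same scalar elliptic equation is solved in both subdomains. For two rectangles with overlap $\delta$ and conforming elements of degree $k$, they give a bound of $\mathcal O(\delta^{-1}k^{3/2}\log k)$ GMRES iterations. Their analysis is built on a contraction estimate for the map that carries a trace from one interface to the other.

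What distinguishes ICDD from Schwarz methods, however, is the coupling of \emph{different} equations. In that case there is no global problem from which the method inherits a solution. The Stokes--Darcy version was introduced in \cite{DGGQ}, where well-posedness is proved under assumptions on both the geometry and the model parameters. In \cite{DG}, the convergence rate is reported to be independent of $\delta$ when the permeability is small enough. The same paper calibrates the overlap against pore-scale simulations and measures the modelling error numerically. This leaves three questions. Is the coupled problem solvable when the permeability is not small with respect to the overlap? What determines the number of iterations? Why does the solution approximate the true flow?

We answer them for isotropic media and interfaces that stay away from the outer boundary, that is, closed or periodic ones. Let $K$ be the permeability and $L$ the distance between the porous medium and the no-slip walls of the fluid. Since $\sqrt K$ is a pore-scale length, $\sqrt K\ll L$ is the situation in which Darcy's law is normally used.

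\begin{enumerate}
\item If $K$ is constant and $\sqrt K<L$, the problem is well posed on Lipschitz domains for \emph{every} $\delta>0$. The pressure interface equation is coercive with an explicit constant that does not depend on $\delta$. The same is true for slowly varying $K$ (Theorem~\ref{thm:wp}).
\item For $C^2$ subdomains and constant $K$ with $\sqrt K<L/2$, the number of GMRES iterations is $\mathcal O((1+\sigma)\log(2+\sigma))$, where $\sigma=\sqrt K/\delta$ (Theorem~\ref{thm:gmres}). It is therefore bounded when the overlap is proportional to the pore size. The bound also holds for non-matching $hp$-FEM with locally averaged transfer, uniformly in $k$ and in the mesh size $h\le c\,\delta(1+\sigma)^{-10}$ (Corollary~\ref{cor:hp}).
\item On a periodic strip with thin overlap, GMRES can need a number of iterations proportional to $\sigma$, and the Schwarz iteration diverges for $\sigma>e/2$. Any permeability tensor whose axes are tilted with respect to the interface gives a singular problem for a suitable scaling and overlap (Proposition~\ref{prop:sharp}).
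\item For smooth data, a thin uniform overlap and constant $K\le\delta$, ICDD reproduces Saffman's model with slip length $\delta$ up to $\mathcal O(\delta^2+K)$ (Theorem~\ref{thm:slip}). By the homogenization theorem of Marciniak-Czochra and Mikeli\'c \cite{MM}, it then converges to the pore-scale flow over a flat 2D bed of symmetric periodic obstacles. The optimal overlap is given by a cell problem (Corollary~\ref{cor:pore}).
\end{enumerate}

The third item shows that no contraction argument can give the first two. We use instead an identity (Theorem~\ref{thm:identity}) which, to our knowledge, is new. For constant $K$ the Darcy velocity is a gradient. Subtracting it from the Stokes velocity therefore removes the interface datum \emph{without changing the vorticity}, and the difference is an admissible test function for the curl--curl form of the Stokes equations. The remaining tools are classical: duality arguments for finite elements, and the passage from the numerical range to GMRES bounds through polynomial approximation, as in \cite{BGT,DGQ26}.

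Section~\ref{sec:method} introduces the method, the trace estimates and the discretization. Section~\ref{sec:spectral} contains the identity and its spectral consequences, which are applied to GMRES in Sect.~\ref{sec:gmres}. Section~\ref{sec:model} deals with the modelling error. Two technical proofs are collected in Appendix~\ref{app}.

\section{The ICDD coupling method}\label{sec:method}

This section formulates the coupled problem and reduces it to an equation on the interfaces. The viscosity is normalized to one, and $(\cdot,\cdot)$ is the $L^2$ inner product. Spaces are complexified when spectra are discussed.

\subsection{Formulation and interface system}

\begin{assumption}\label{ass:geo}
The ambient space is $\mathbb R^d$, $d=2,3$, possibly with some periodic directions. The fluid domain $\Omega_f$, the porous domain $\Omega_p$ and $\Omega=\Omega_f\cup\Omega_p$ are bounded connected Lipschitz open sets. Neither subdomain contains the other, and $\overline{\Omega_f\cap\Omega_p}\subset\Omega$.
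\end{assumption}

The \emph{interfaces} $\Gamma_f=\partial\Omega_f\cap\Omega\subset\Omega_p$ and $\Gamma_p=\partial\Omega_p\cap\Omega\subset\Omega_f$ are compact and disjoint. The \emph{walls} $W_f=\partial\Omega_f\setminus\Gamma_f$ and $W_p=\partial\Omega_p\setminus\Gamma_p$ may be empty. We set
\[
\delta=\dist(\Gamma_f,\Gamma_p)>0,\qquad L=\dist(\Omega_p,W_f)\in(0,\infty].
\]
Examples are a porous body immersed in a fluid, a cavity inside a porous rock, and a periodic channel over a porous bed.

\begin{assumption}\label{ass:K}
The permeability is scalar, and $K=\kappa^2$ in $\Omega_p$. Here $\kappa\ge0$ is a Lipschitz function on $\overline\Omega$ that is positive on $\overline\Omega_p$, vanishes near $W_f$, and satisfies $|\nabla\kappa|\le\theta<1$ in $\Omega_f$.
\end{assumption}

The values of $\kappa$ outside $\Omega_p$ are only a device of the analysis. A constant $K$ with $\sqrt K<L$ satisfies Assumption~\ref{ass:K} with
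\begin{equation}\label{eq:kappa}
\kappa=\max\{\sqrt K-\theta\dist(\cdot,\Omega_p),\,0\},\qquad \sqrt K/L<\theta<1 .
\end{equation}

Given $f\in H^1(\Omega)^d$, the ICDD problem \cite{DGGQ,DG} is to find $u\in H^1(\Omega_f)^d$, $p\in L^2(\Omega_f)$ and $q\in H^1(\Omega_p)$ such that
\begin{equation}\label{eq:icdd}
\left\{\begin{array}{lll}
-\Delta u+\nabla p=f,\quad \Div u=0 &\text{in }\Omega_f,& \quad u=0\ \text{ on }W_f,\\[1mm]
v=K(f-\nabla q),\quad \Div v=0&\text{in }\Omega_p,&\quad v\cdot n=0\ \text{ on }W_p,\\[1mm]
u=v\ \text{ on }\Gamma_f,\qquad q=p\ \text{ on }\Gamma_p .
\end{array}\right.
\end{equation}
The last line makes sense because $p\in H^1_{loc}(\Omega_f)$ and $v\in H^1_{loc}(\Omega_p)^d$ by interior regularity.

The \emph{controls} are $\lambda=u|_{\Gamma_f}$, which has zero flux through $\Gamma_f$, and $g=q|_{\Gamma_p}$, which we take modulo constants. For $f=0$, let $(u^\lambda,p^\lambda)$ be the Stokes solution with datum $\lambda$, where $p^\lambda$ has zero mean, and let $q^g$ be the Darcy pressure with datum $g$. Define
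\[
\sD g=-K\nabla q^g|_{\Gamma_f},\qquad \sS\lambda=p^\lambda|_{\Gamma_p},\qquad \sB=-\sS\sD .
\]
The field $\sD g$ has zero flux, because $W_p$ is impermeable. Let $\chi_f$ be the Darcy velocity on $\Gamma_f$ and $\chi_p$ the Stokes pressure on $\Gamma_p$ that are produced by $f$ with zero controls. Then \eqref{eq:icdd} is equivalent to the Schur complement system
\begin{equation}\label{eq:schur}
\mathsf\Sigma\begin{bmatrix}\lambda\\ g\end{bmatrix}=\begin{bmatrix}\chi_f\\ \chi_p\end{bmatrix},\qquad
\mathsf\Sigma=\sI-\sT,\qquad \sT=\begin{bmatrix}0&\sD\\ \sS&0\end{bmatrix}.
\end{equation}
Eliminating $\lambda=\sD g+\chi_f$ gives
\begin{equation}\label{eq:reduced}
(\sI+\sB)g=\chi_p+\sS\chi_f .
\end{equation}
As in \cite{DGQ26}, the \emph{dual ICDD method} is the one with operator $(2\sI-\mathsf\Sigma)\mathsf\Sigma=\sI-\sT^2$.

We equip $X=H^{1/2}(\Gamma_p)/\mathbb C$ with the norm
\begin{equation}\label{eq:X}
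\|g\|_X=\inf\{\|\kappa\nabla\pi\|_{L^2(\Omega)}:\ \pi\in H^1(\Omega),\ \pi|_{\Gamma_p}=g\}.
\end{equation}
It involves only $\Omega$, $\Omega_p$ and $\kappa$, and not the position of $\Gamma_f$. Since $\|g\|_X\ge\|\kappa\nabla q^g\|_{L^2(\Omega_p)}$, it is equivalent to the quotient norm. By interior regularity, $\sB$ is bounded on $X$.

Let $Z$ be the closure in $L^2(\Omega)^d$ of $\{\kappa\nabla\varphi:\varphi\in H^1(\Omega),\ \varphi|_{\Gamma_p}=0\}$. Let $Eg$ be the orthogonal projection onto $Z^\perp$ of $\kappa\nabla\pi$, for any extension $\pi$ of $g$. Then $(g,g')_X=(Eg,Eg')$ is the inner product of $X$, and
\begin{equation}\label{eq:orth}
(\kappa\nabla\pi,Eg')_\Omega=(\pi|_{\Gamma_p},g')_X\qquad\forall\,\pi\in H^1(\Omega).
\end{equation}
For any minimizing sequence $\pi_j$ in \eqref{eq:X} we have $\kappa\nabla\pi_j\to Eg$ in $L^2$. We may take $\pi_j=q^g$ in $\Omega_p$, because this choice minimizes the energy there.

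\begin{remark}
Inhomogeneous wall data with zero total flux change only the right-hand side of \eqref{eq:schur}, once a fixed control carrying the flux through $\Gamma_f$ is subtracted from $\lambda$. By reflection, our results on $\mathsf\Sigma$ also apply to two overlapping rectangles whose lateral sides are impermeable and free of tangential stress.
\end{remark}

\subsection{$L^2$ estimates of the internal traces}

The quantitative results need a more specific setting.

\begin{assumption}\label{ass:reg}
The subdomains are of class $C^2$, and $\delta\le\min\{1,\dist(\Omega_f\cap\Omega_p,\partial\Omega)\}$. The permeability is a scalar constant with $\sqrt K<L/2$, and $\kappa$ is given by \eqref{eq:kappa} with $\theta=1/2$.
\end{assumption}

Under this assumption, $C$ and $c$ denote positive constants that depend only on $\Omega_f$ and $\Omega_p$ \emph{taken separately}. They do so through the constants in the Poincar\'e, trace and elliptic regularity inequalities, and in the bound $Cr^{d-1}$ for the area of an interface inside a ball of radius $r$. In particular they are independent of $K$, and they stay bounded when $\Gamma_f$ is a parallel surface approaching a fixed smooth $\Gamma_p$.

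We set $\sigma=\sqrt K/\delta$ and $\Lambda=\Lambda_f\times\Lambda_p$, where
\[
\Lambda_f=\Big\{\lambda\in L^2(\Gamma_f)^d:\int_{\Gamma_f}\lambda\cdot n=0\Big\},\qquad \Lambda_p=L^2(\Gamma_p)/\mathbb C .
\]
The norms are
\[
\|\lambda\|_f=K^{-1/2}\|\lambda\|_{L^2(\Gamma_f)},\qquad \|g\|_p=\|g\|_{L^2(\Gamma_p)/\mathbb C},\qquad \|(\lambda,g)\|^2=\|\lambda\|_f^2+\|g\|_p^2 .
\]
The factor $K^{-1/2}$ gives the two controls the same physical dimension. We also write $|g|_*=(\delta/K)^{1/2}\|g\|_X$.

\begin{lemma}\label{lem:trace}
Let Assumptions~\ref{ass:geo} and~\ref{ass:reg} hold. Then
\begin{gather}
\|\sD g\|_f\le C\sigma\min\{\|g\|_p,|g|_*\},\qquad \|\sS\lambda\|_p+|\sS\lambda|_*\le C\sigma\|\lambda\|_f,\label{eq:trace}\\
\|u^{\sD g}\|_{H^1(\Omega_f)}+\|p^{\sD g}\|_{L^2(\Omega_f)}\le C\sigma\|g\|_X.\label{eq:lift}
\end{gather}
In particular, $\sT$ extends by density to $\Lambda$, and $\sS$ maps $\Lambda_f$ into $X$.
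\end{lemma}

\begin{proof}
See Appendix~\ref{app:trace}.
\end{proof}

\subsection{Discretization}

We take conforming spaces $V_h\subset\{w\in H^1(\Omega_f)^d:w|_{W_f}=0\}$, $M_h\subset L^2(\Omega_f)$ and $Q_h\subset H^1(\Omega_p)$, with mesh size $h$ and degree $k$. The spaces $M_h$ and $Q_h$ contain the constants. The two meshes need not match. Let $V_h^0$ and $Q_h^0$ be the subspaces with zero interface trace. Let $\Lambda_h\subset\Lambda$ be the space of discrete controls, and $\Pi_h$ the $L^2$ projection onto either of its components.

\begin{assumption}\label{ass:mesh}
The following hold with constants independent of $h$ and $k$. From now on, $C$ and $c$ may also depend on these constants.
\begin{enumerate}
\item[(i)] The pair $V_h^0\times M_h$ is inf-sup stable.
\item[(ii)] Functions $z\in H^2$ with the corresponding zero Dirichlet data are approximated in $H^1$ by $V_h^0$ and $Q_h^0$ with error $C(h/k)\|z\|_{H^2}$. Functions $r\in H^1$ are approximated in $L^2$ by $M_h$ with error $C(h/k)\|r\|_{H^1}$. Controls $x$ of class $H^1$ satisfy $\|x-\Pi_hx\|_{L^2}\le Ch\|x\|_{H^1}$ on their interface.
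\item[(iii)] Every discrete control $x$ has a discrete extension $\widetilde x$ with $\|\widetilde x\|_{H^1}\le Ckh^{-1/2}\|x\|_{L^2}$.
\end{enumerate}
\end{assumption}

Conditions (ii) and (iii) are the usual properties of quasi-uniform, boundary-fitted spectral elements. For (iii) one extends by zero at the remaining Legendre--Gauss--Lobatto nodes and uses the inverse inequality \cite{CHQZ}. Pairs that are inf-sup stable uniformly in $k$ are discussed in \cite{BM}.

Let $(u_h,p_h)$ and $q_h$ be the Galerkin solutions with $f=0$ and controls $(\lambda,g)\in\Lambda_h$. Since $p_h$ and $\nabla q_h$ may be discontinuous, we average them before the transfer. Fix a smooth radial function $\rho_1\ge0$ of integral one, supported in the ball of radius $1/4$, and put $\rho(x)=\delta^{-d}\rho_1(x/\delta)$. We define
\begin{equation}\label{eq:Th}
\sT_h(\lambda,g)=\big(-K\,\Pi_h(\rho*\nabla q_h)|_{\Gamma_f},\ \Pi_h(\rho*p_h)|_{\Gamma_p}\big).
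\end{equation}
The averaging is exactly consistent, since $p^\lambda$ and $\nabla q^g$ are harmonic and have the mean value property.

\begin{lemma}\label{lem:disc}
Let Assumptions~\ref{ass:geo}, \ref{ass:reg} and~\ref{ass:mesh} hold, and let $h\le\delta$. Then
\[
\|(\sT-\sT_h)x\|\le C\sigma(h/\delta)^{1/2}\|x\|\qquad\forall\,x\in\Lambda_h .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:disc}.
\end{proof}

\section{Spectral properties of the ICDD operators}\label{sec:spectral}

We first compute the form of $\sB$ in the inner product of $X$ (Sect.~\ref{sec:identity}). We then deduce well-posedness and locate the spectrum of $\mathsf\Sigma$ (Sect.~\ref{sec:analysis}). For $d=2$, the curl and the cross product are the scalar ones.

\subsection{An energy identity for the interface conditions}\label{sec:identity}

\begin{theorem}\label{thm:identity}
Let Assumptions~\ref{ass:geo} and~\ref{ass:K} hold. For $g,g'\in X$, let $\omega=\curl u^{\sD g}$ and $\omega'=\curl u^{\sD g'}$. Then
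\begin{equation}\label{eq:identity}
(\sB g,g')_X=(\omega,\omega')_{\Omega_f}+2\,(\omega,\nabla\kappa\times Eg')_{\Omega_f}.
\end{equation}
\end{theorem}

\begin{proof}
Write $(u,p)=(u^{\sD g},p^{\sD g})$, $u'=u^{\sD g'}$ and $q'=q^{g'}$. In this proof $K=\kappa^2$ in all of $\Omega$. Let $\pi\in H^1(\Omega)$ be equal to $q'$ in $\Omega_p$. We want to test the Stokes equations with $u'+K\nabla\pi$. This field is not in $H^1$, so we split it.

Choose $\zeta\in C^\infty(\overline\Omega)$ equal to $1$ near the closure of $\Omega\setminus\Omega_f$ and to $0$ near the closure of $\Omega\setminus\Omega_p$. These two compact sets are disjoint by Assumption~\ref{ass:geo}. In $\Omega_f$, set
\[
w_1=u'+K\nabla(\zeta\pi),\qquad w_2=K\nabla((1-\zeta)\pi).
\]

We have $\zeta\pi=\zeta q'$, and $q'\in H^2_{loc}(\Omega_p)$ because $K$ is Lipschitz and positive there. Hence $w_1\in H^1(\Omega_f)^d$. It vanishes on $W_f$, and also on $\Gamma_f$, where $u'=-K\nabla q'$. For $w_1\in H^1_0(\Omega_f)^d$ and $\Div u=0$ we have $(\nabla u,\nabla w_1)=(\omega,\curl w_1)$, so the weak Stokes equations give
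\begin{equation}\label{eq:w1}
(\omega,\curl w_1)-(p,\Div w_1)=0 .
\end{equation}
Moreover, $\Div w_1=\Div(K\nabla(\zeta q'))$ is supported in $\supp\nabla\zeta$, since $\Div(K\nabla q')=0$.

The field $w_2$ is supported in $Y=\supp\kappa\cap\supp(1-\zeta)$, which is a compact subset of $\Omega_f$. Its curl is $\nabla K\times\nabla((1-\zeta)\pi)\in L^2$. Inside $\Omega_f$ the pair $(u,p)$ is smooth and $\curl\omega+\nabla p=0$. Therefore
\begin{equation}\label{eq:w2}
(\omega,\curl w_2)+(\nabla p,w_2)=0 .
\end{equation}

The set $Y$ contains both $\Gamma_p$ and $\supp\nabla\zeta$. Take $\psi\in C_c^\infty(\Omega_f)$ equal to $1$ near $Y$, and let $\widehat p=\psi p$, extended by zero. The pressure terms in \eqref{eq:w1} and \eqref{eq:w2} are
\[
-(p,\Div w_1)=-(\widehat p,\Div(K\nabla(\zeta\pi)))=(\nabla\widehat p,K\nabla(\zeta\pi)),\qquad
(\nabla p,w_2)=(\nabla\widehat p,K\nabla((1-\zeta)\pi)).
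\]
Since $\curl(w_1+w_2)=\omega'+\nabla K\times\nabla\pi$, the sum of \eqref{eq:w1} and \eqref{eq:w2} reads
\[
(\omega,\ \omega'+2\nabla\kappa\times\kappa\nabla\pi)_{\Omega_f}+(\kappa\nabla\widehat p,\kappa\nabla\pi)_\Omega=0 .
\]
Now let $\pi$ run through a minimizing sequence for $g'$ in \eqref{eq:X}, so that $\kappa\nabla\pi\to Eg'$. By \eqref{eq:orth}, the last term tends to $(p|_{\Gamma_p},g')_X=-(\sB g,g')_X$. This proves \eqref{eq:identity}.
\end{proof}

\subsection{Analysis of the Schur complement operator}\label{sec:analysis}

\begin{theorem}\label{thm:wp}
Let Assumptions~\ref{ass:geo} and~\ref{ass:K} hold. Then, whatever the width and the shape of the overlap,
\begin{equation}\label{eq:coercive}
\operatorname{Re}((\sI+\sB)g,g)_X\ge(1-\theta^2)\|g\|_X^2\qquad\forall\,g\in X .
\end{equation}
Hence $\|(\sI+\sB)^{-1}\|_{X\to X}\le(1-\theta^2)^{-1}$. For every $f\in H^1(\Omega)^d$, problem \eqref{eq:icdd} has a solution, which is unique up to a constant added to both $p$ and $q$. If $\theta=0$, then $\sB$ is self-adjoint and nonnegative on $X$.
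\end{theorem}

\begin{proof}
Let $\|g\|_X=1$ and $s=\|\curl u^{\sD g}\|_{L^2(\Omega_f)}$. By \eqref{eq:identity},
\begin{equation}\label{eq:disc}
|(\sB g,g)_X-s^2|\le2\theta s .
\end{equation}
So the left-hand side of \eqref{eq:coercive} is at least $1+s^2-2\theta s\ge1-\theta^2$. The Lax--Milgram lemma gives a unique solution of \eqref{eq:reduced} in $X$, with the stated bound. It determines $u$, and determines $p$ and $q$ up to one constant each. The condition $q=p$ on $\Gamma_p$ fixes the difference of these constants. The last statement is immediate from \eqref{eq:identity}.
\end{proof}

The next result shows that the spectrum of $\mathsf\Sigma=\sI-\sT$ lies in a vertical strip around the line $\operatorname{Re}z=1$, however thin the overlap is.

\begin{theorem}\label{thm:resolvent}
Let Assumptions~\ref{ass:geo} and~\ref{ass:reg} hold. There is $M$ with $1\le M\le C(1+\sigma)$ such that the spectrum of $\sT$ on $\Lambda$ is contained in
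\[
R=\{t\in\mathbb C:\ |\operatorname{Re}t|\le\tfrac12,\ |\operatorname{Im}t|\le M\}.
\]
Moreover,
\begin{equation}\label{eq:res}
\|(t-\sT)^{-1}\|\le C_0(1+\sigma)^4\qquad\text{whenever }\dist(t,R)\ge\tfrac14,
\end{equation}
where $C_0$ has the same dependence as $C$. In particular, $\mathsf\Sigma$ is an isomorphism of $\Lambda$.
\end{theorem}

\begin{proof}
Let $\|g\|_X=1$ and write $(\sB g,g)_X=z^2$. With $s$ as in \eqref{eq:disc}, we have $s\le C\sigma$ by \eqref{eq:lift}. The triangle with vertices $z$, $s$, $-s$ has area $s|\operatorname{Im}z|$. Hence, with $\theta=1/2$,
\[
2s|\operatorname{Im}z|\le|z-s|\,|z+s|=|z^2-s^2|\le s .
\]
It follows that $|\operatorname{Im}z|\le1/2$ (if $s=0$, then $z=0$). Also $|z|^2\le s^2+s\le(s+1/2)^2$. Thus $\pm iz\in R$ for a suitable $M$. For $t\notin R$ we obtain
\[
|((t^2+\sB)g,g)_X|=|t-iz|\,|t+iz|\ge\dist(t,R)^2 .
\]
So $t^2+\sB$ is invertible on $X$, and its inverse has norm at most $\dist(t,R)^{-2}$.

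Consider now $(t-\sT)(\lambda,g)=(a,b)\in\Lambda$, that is, $t\lambda-\sD g=a$ and $tg-\sS\lambda=b$. Note that $t\ne0$, and that $g_1=g-b/t=\sS\lambda/t$ must belong to $X$. The system is therefore equivalent to
\[
(t^2+\sB)g_1=\sS(a+\sD b/t),\qquad \lambda=(a+\sD b/t+\sD g_1)/t,\qquad g=g_1+b/t,
\]
and has exactly one solution. If $\dist(t,R)\ge1/4$ and $\|(a,b)\|=1$, then \eqref{eq:trace} gives in turn
\[
|g_1|_*\le C(1+\sigma)^2,\qquad \|\lambda\|_f\le C(1+\sigma)^3,\qquad \|g\|_p=\|(b+\sS\lambda)/t\|_p\le C(1+\sigma)^4 .
\]
This is \eqref{eq:res}.
\end{proof}

Consequently, the norm $\|\mathsf\Sigma x\|$ induced by the $L^2$ interface cost functional of ICDD is equivalent to $\|x\|$. In this setting, the abstract completion used as control space in \cite{DGQ13,DGQ26} is simply $\Lambda$.

\section{Convergence of GMRES iterations for the ICDD interface systems}\label{sec:gmres}

We consider GMRES \cite{SS} without restart, in the inner product of $\Lambda$. The following theorem applies to the exact operator and to any sufficiently accurate pair of local solvers.

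\begin{theorem}\label{thm:gmres}
Let Assumptions~\ref{ass:geo} and~\ref{ass:reg} hold. Let either $(\Lambda_h,\sT_h)=(\Lambda,\sT)$, or let $\sT_h$ be any linear operator on a finite-dimensional subspace $\Lambda_h\subset\Lambda$ such that
\begin{equation}\label{eq:accuracy}
\|(\sT-\sT_h)x\|\le\frac{\|x\|}{2C_0(1+\sigma)^4}\qquad\forall\,x\in\Lambda_h .
\end{equation}
Then $\mathsf\Sigma_h=\sI-\sT_h$ is invertible, with $\|\mathsf\Sigma_h^{-1}\|\le2C_0(1+\sigma)^4$, and the GMRES residuals satisfy
\begin{equation}\label{eq:gmres}
\frac{\|r^{(m)}\|}{\|r^{(0)}\|}\le C(1+\sigma)^5\exp\Big(-\frac{c\,m}{1+\sigma}\Big).
\end{equation}
Thus the relative residual is below a tolerance $\mathrm{tol}\in(0,1)$ as soon as
\begin{equation}\label{eq:count}
m\ge C\Big(1+\frac{\sqrt K}{\delta}\Big)\log\frac{2+\sqrt K/\delta}{\mathrm{tol}} .
\end{equation}
For the dual ICDD method, \eqref{eq:gmres} holds with $2m$ in place of $m$ on the right-hand side.
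\end{theorem}

\begin{proof}
Let $R'=\{|\operatorname{Re}t|\le3/4,\ |\operatorname{Im}t|\le M+1/4\}$. For $t$ not in the interior of $R'$, \eqref{eq:res} and \eqref{eq:accuracy} give
\[
\|(t-\sT_h)x\|\ge\frac{\|x\|}{2C_0(1+\sigma)^4}\qquad\forall\,x\in\Lambda_h .
\]
In both cases of the statement, $t-\sT_h$ is then invertible. The choice $t=1$ proves the first claim. By Cauchy's integral formula on $\partial R'$, whose length is at most $C(1+\sigma)$, every polynomial $P$ satisfies
\begin{equation}\label{eq:cauchy}
\|P(\sT_h)\|\le C(1+\sigma)^5\max_{R'}|P| .
\end{equation}

The residual $r^{(m)}$ minimizes $\|P(\sT_h)r^{(0)}\|$ over polynomials of degree at most $m$ with $P(1)=1$. It suffices to treat even $m$. With the Chebyshev polynomial $\mathcal C_m$ and $a=4(M+1)$, take
\[
P(t)=\frac{\mathcal C_m(t/(ia))}{\mathcal C_m(1/(ia))}.
\]
For $t\in R'$, the point $y=t/(ia)$ has $|y|\le1/4$ and $|\operatorname{Im}y|\le3/(4a)$. Integrating the derivative of $\arccos$ from $\operatorname{Re}y$ to $y$ gives $|\operatorname{Im}\arccos y|\le\sqrt{16/15}\,|\operatorname{Im}y|\le0.78/a$. Hence $|\mathcal C_m(y)|\le e^{0.78m/a}$. On the other hand, since $a\ge4$,
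\[
|\mathcal C_m(1/(ia))|=\cosh(m\operatorname{arsinh}(1/a))\ge\tfrac12e^{0.97m/a}.
\]
So $|P|\le2e^{-m/(6a)}$ on $R'$, and \eqref{eq:cauchy} yields \eqref{eq:gmres}. Finally, $P$ is even. It is therefore a residual polynomial of degree $m/2$ for $\sI-\sT_h^2$.
\end{proof}

\begin{corollary}\label{cor:hp}
Let Assumptions~\ref{ass:geo}, \ref{ass:reg} and~\ref{ass:mesh} hold, and let $\sT_h$ be given by \eqref{eq:Th}. If $h\le c\,\delta(1+\sigma)^{-10}$, then the discrete ICDD system is nonsingular and \eqref{eq:gmres}--\eqref{eq:count} hold, with constants independent of $h$ and $k$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:disc}, condition \eqref{eq:accuracy} is satisfied when $c$ is small enough.
\end{proof}

When $\delta$ is comparable to $\sqrt K$, it is thus enough to have a fixed number of elements across the overlap, and the number of iterations stays bounded as $\delta\to0$. If GMRES uses the Euclidean inner product of a basis of $\Lambda_h$, the bound \eqref{eq:gmres} is multiplied by the square root of the condition number of the Gram matrix of that basis.

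\subsection{Sharpness of the estimates}

Let $\Omega=(\mathbb R/2\pi\mathbb Z)\times(-1,1)$, $\Omega_p=\Omega\cap\{x_2<0\}$ and $\Omega_f=\Omega\cap\{x_2>-\delta\}$. In this subsection $K$ may be a constant symmetric positive definite matrix.

\begin{proposition}\label{prop:sharp}
On this strip the following hold.
\begin{enumerate}
\item[(a)] Fix $\sigma>0$ and $m\ge1$, and let $K=\sigma^2\delta^2$ be scalar. For all small $\delta$, there is an initial residual for which GMRES applied to \eqref{eq:schur} satisfies $\|r^{(m)}\|\ge\frac12e^{-em/(2\sigma)}\|r^{(0)}\|$.
\item[(b)] If in addition $\sigma>e/2$, then for all small $\delta$ the operators $\sT$ and $\sB$ have eigenvalues of modulus larger than one. Thus the parallel and the alternating Schwarz iterations diverge.
\item[(c)] Let $\widehat K$ be symmetric positive definite with $\widehat K_{12}\ne0$. There are $\delta_j\to0$ and $\beta_j>0$, with $\beta_j/\delta_j^2$ bounded, such that \eqref{eq:icdd} with $\delta=\delta_j$, $K=\beta_j\widehat K$ and $f=0$ has a solution with $u\neq0$.
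\end{enumerate}
\end{proposition}

\begin{proof}
By translation invariance, $g=e^{i\xi x_1}$ is an eigenfunction of $\sB$ for each integer $\xi>0$. We first compute its eigenvalue $b_\xi$ without the walls. The Darcy pressure is $q=e^{i\xi x_1+\alpha\xi x_2}$, with $\alpha=(\sqrt{\det K}-iK_{12})/K_{22}$, and
\[
-K\nabla q=-\xi\sqrt{\det K}\,(i\alpha,1)\,q .
\]
Put $y=x_2+\delta$. The decaying Stokes flow in $y>0$ with datum $(\lambda_1,\lambda_2)e^{i\xi x_1}$ has stream function and pressure
\[
\big(i\lambda_2/\xi+(\lambda_1+i\lambda_2)y\big)e^{i\xi x_1-\xi y},\qquad 2\xi(\lambda_2-i\lambda_1)e^{i\xi x_1-\xi y}.
\]
The walls add reflected solutions of the same ordinary differential equations, which are exponentially small in $\xi$ at the interfaces. Hence, as $\xi\to\infty$ with $\tau=\xi\delta$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{eq:symbol}
b_\xi=2\xi^2\sqrt{\det K}\,(1+\alpha)\,e^{-(1+\alpha)\tau}\,(1+o(1))
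\end{equation}
uniformly in $\tau$. If $t^2=-b_\xi$, then $(\sD g/t,g)$ is an eigenvector of $\sT$ with eigenvalue $t$.

For scalar $K$ we have $\alpha=1$, and $b_\xi\to4\sigma^2\tau^2e^{-2\tau}$. So the eigenvalues of $\sT$ accumulate, as $\delta\to0$, at every point of the segment $J=i[-2\sigma/e,2\sigma/e]$. This proves (b).

By Bernstein's inequality, every polynomial of degree at most $m$ with $P(1)=1$ satisfies
\[
\max_J|P|\ge e^{-m\operatorname{arsinh}(e/(2\sigma))}\ge e^{-em/(2\sigma)} .
\]
By compactness of the unit sphere of polynomials of degree at most $m$, the same bound holds with a factor $1/2$ on any finite set close enough to $J$ in the Hausdorff distance. For small $\delta$ we can form such a set by taking one eigenvalue for each of finitely many wave numbers $\xi$, together with its conjugate, which belongs to $-\xi$. The corresponding eigenvectors are orthogonal, so $\sT$ is normal on their span. For a normal matrix, the worst-case relative GMRES residual equals the min-max value of $|P|$ on the spectrum \cite{GG,Joubert}. This proves (a).

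For (c), write $b_\xi=\beta\,\widehat b_\xi$ when $K=\beta\widehat K$. Now $\operatorname{Im}\alpha\ne0$. Let $\tau$ range over $[1,1+4\pi/|\operatorname{Im}\alpha|]$. For each large $\xi$, $\widehat b_\xi$ is a continuous nonvanishing function of $\tau$, and by \eqref{eq:symbol} its argument varies by more than $2\pi$. So $\widehat b_\xi<0$ for some $\tau$. With $\delta=\tau/\xi$ and $\beta=-1/\widehat b_\xi=\mathcal O(\xi^{-2})$ we get $(\sI+\sB)g=0$. Real and imaginary parts give the required solutions.
\end{proof}

\section{Comparison with the slip law and with the pore-scale flow}\label{sec:model}

In this section $\Omega$, $\Omega_p$ and $f$ are fixed and smooth, and $K$ is a scalar constant. The fluid region $\Omega_+=\Omega\setminus\overline\Omega_p$ is connected, and
\[
\Omega_f=\{x\in\Omega:\dist(x,\Omega_+)<\delta\}.
\]
For small $\delta$ and $K\le\delta$, Assumptions~\ref{ass:geo} and~\ref{ass:reg} hold and all regularity estimates on $\Omega_f$ are uniform in $\delta$. Constants may now depend on $f$. Fluid pressures are normalized to have zero mean on $\Omega_+$. On $\Gamma_p$, the unit normal $n$ points into $\Omega_+$, and the index $\tau$ denotes the tangential part.

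\emph{Saffman's model} \cite{Saffman,JM} with slip length $\delta$ is
\begin{equation}\label{eq:saffman}
\left\{\begin{array}{l}
-\Delta u^S+\nabla p^S=f,\quad\Div u^S=0\ \text{ in }\Omega_+,\qquad u^S=0\ \text{ on }W_f,\\[1mm]
u^S=\delta\,(\partial_nu^S)_\tau\ \text{ on }\Gamma_p .
\end{array}\right.
\end{equation}
In particular, $u^S\cdot n=0$ on $\Gamma_p$. The porous pressure $q^S$ solves the second line of \eqref{eq:icdd} with $q^S=p^S$ on $\Gamma_p$.

\begin{lemma}\label{lem:slip}
Let $\delta\le1$, and let $(w,r)$ be a smooth solution of the first line of \eqref{eq:saffman}. Set $b=w-\delta(\partial_nw)_\tau$ on $\Gamma_p$. Then
\[
\|w-u^S\|_{H^1(\Omega_+)}+\|r-p^S\|_{L^2(\Omega_+)}\le C\|b\|_{H^{1/2}(\Gamma_p)} .
\]
\end{lemma}

\begin{proof}
The datum $b$ has zero flux. It therefore has a divergence-free extension $\widetilde b$ that vanishes on $W_f$, with $\|\widetilde b\|_{H^1}\le C\|b\|_{H^{1/2}}$. The field $z=w-\widetilde b-u^S$ is divergence-free, vanishes on $W_f$, and equals $\delta(\partial_n(w-u^S))_\tau$ on $\Gamma_p$. Testing the difference of the two Stokes systems with $z$ gives
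\[
\|\nabla z\|_{L^2(\Omega_+)}^2+\delta^{-1}\|z\|_{L^2(\Gamma_p)}^2=-(\nabla\widetilde b,\nabla z).
\]
This bounds the velocity. The pressure bound follows from $\nabla(r-p^S)=\Delta(w-u^S)$.
\end{proof}

\begin{theorem}\label{thm:slip}
In the setting of this section, there is $\delta_0>0$ such that, for $0<K\le\delta\le\delta_0$, the solution of \eqref{eq:icdd} satisfies
\[
\|u-u^S\|_{H^1(\Omega_+)}+\|p-p^S\|_{L^2(\Omega_+)}+\|q-q^S\|_{L^2(\Omega_p)}\le C(\delta^2+K).
\]
\end{theorem}

\begin{proof}
Let $(w,r)$ solve the Stokes problem in $\Omega_f$ with force $f$ and zero velocity on $\partial\Omega_f$. All its derivatives are bounded uniformly in $\delta$, and $\chi_p=r|_{\Gamma_p}$.

We first compare $w$ with $u$. The control $\lambda_0=\sD\chi_p+\chi_f$ equals $K(f-\nabla q_0)|_{\Gamma_f}$, where $q_0$ is the Darcy pressure with force $f$ and datum $\chi_p$. The function $q_0$ is smooth uniformly in $\delta$ and independent of $K$. Therefore
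\[
\|u^{\lambda_0}\|_{H^2(\Omega_f)}+\|p^{\lambda_0}\|_{H^1(\Omega_f)}\le CK,\qquad \|\sS\lambda_0\|_X\le CK^{3/2},
\]
where we used $\kappa\le\sqrt K$. By \eqref{eq:schur}, $g_1=g-\chi_p$ solves $(\sI+\sB)g_1=\sS\lambda_0$. So $\|g_1\|_X\le CK^{3/2}$ by Theorem~\ref{thm:wp}. Since $u=w+u^{\lambda_0}+u^{\sD g_1}$, and likewise for the pressure, \eqref{eq:lift} yields
\[
\|u-w\|_{H^1(\Omega_f)}+\|p-r\|_{L^2(\Omega_f)}\le C(K+\sigma K^{3/2})=C(K+K^2/\delta)\le CK .
\]

Next we compare $w$ with $u^S$. For $x\in\Gamma_p$, the point $x-\delta n$ lies on $\Gamma_f$, where the normal is again $n$. At that point $w=0$, and $\Div w=0$ forces $\partial_nw$ to be tangential. Taylor's formula along the normal shows that $w-\delta(\partial_nw)_\tau=\mathcal O(\delta^2)$ in $C^1(\Gamma_p)$. Lemma~\ref{lem:slip} now gives the estimates in $\Omega_+$.

Finally, $e_+=p-p^S$ and $e_p=q-q^S$ are harmonic in $\Omega_+$ and $\Omega_p$. They have the same trace on $\Gamma_p$, and $\partial_ne_p=0$ on $W_p$. Let $z$ solve $\Delta z=e_p$ in $\Omega_p$, with $z=0$ on $\Gamma_p$ and $\partial_nz=0$ on $W_p$. Extend it to a function in $H^2(\Omega)$ that vanishes near $W_f$, with $\|z\|_{H^2(\Omega)}\le C\|e_p\|_{L^2}$. Green's formula gives $\|e_p\|_{L^2(\Omega_p)}^2=-(e_+,\Delta z)_{\Omega_+}$. Hence $\|e_p\|_{L^2(\Omega_p)}\le C\|e_+\|_{L^2(\Omega_+)}$.
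\end{proof}

We now turn to the pore scale. Let $\Omega$ be a periodic 2D strip $\{-1<x_2<1\}$, with $\Omega_p=\Omega\cap\{x_2<0\}$. Tile $\Omega_p$ with square cells of side $\varepsilon$. Each cell contains in its interior a scaled copy of a fixed smooth obstacle that has the symmetries of the square, for instance a centred disc. Let $(u^\varepsilon,p^\varepsilon)$ be the Stokes flow with force $f$ around the obstacles, with no slip on the obstacles and on the walls. The pressure is extended into each obstacle by its mean over the fluid part of the cell.

The permeability of this medium is a scalar $K=\varepsilon^2K_0$, and by symmetry the effective pressure has no jump at the interface \cite{JMN}. Let $\ell_*=-C_1^{bl}>0$, where $C_1^{bl}$ is the constant of the boundary layer cell problem of J\"ager and Mikeli\'c \cite{JM}. We use Theorems 2 and 3 of \cite{MM}, in the form stated in \cite[(2.30), (2.31), (2.35)]{CGMM}. For slip length $\delta=\ell_*\varepsilon$ in \eqref{eq:saffman}, they assert that
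\begin{equation}\label{eq:MM}
\begin{gathered}
\|u^\varepsilon-u^S\|_{L^2(\Omega_+)}\le C\varepsilon^{3/2},\qquad \|p^\varepsilon-q^S\|_{L^2(\Omega_p)}\to0\quad(\varepsilon\to0),\\
\|\nabla(u^\varepsilon-u^S)\|_{L^1(\Omega_+)}+\|p^\varepsilon-p^S\|_{L^1(\Omega_+)}\le C\varepsilon .
\end{gathered}
\end{equation}
Let $u^0$ be the Stokes flow in $\Omega_+$ with force $f$ and no slip on the whole boundary.

\begin{corollary}\label{cor:pore}
In this periodic setting, let $(u,p,q)$ solve \eqref{eq:icdd} with $K=\varepsilon^2K_0$ and $\delta=\ell\varepsilon$, for a fixed $\ell>0$ and small $\varepsilon$. Then the iteration bound \eqref{eq:count} is independent of $\varepsilon$, and the following hold.
\begin{enumerate}
\item[(a)] If $\ell=\ell_*$, the estimates \eqref{eq:MM} hold with $(u,p,q)$ in place of $(u^S,p^S,q^S)$.
\item[(b)] If $\ell\ne\ell_*$ and $\partial_nu^0$ does not vanish identically on $\Gamma_p$, then $c\varepsilon\le\|u^\varepsilon-u\|_{L^2(\Omega_+)}\le C\varepsilon$.
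\end{enumerate}
\end{corollary}

\begin{proof}
Here $\sigma=\sqrt{K_0}/\ell$ is fixed, and the error in Theorem~\ref{thm:slip} is $\mathcal O(\varepsilon^2)$. This gives the first claim and (a).

For (b), let $u^1\ne0$ be the force-free Stokes flow in $\Omega_+$ that vanishes on $W_f$ and equals the tangential field $\partial_nu^0$ on $\Gamma_p$. Lemma~\ref{lem:slip} with $w=u^0+\delta u^1$ and $b=-\delta^2(\partial_nu^1)_\tau$ shows that $u^S=u^0+\delta u^1+\mathcal O(\delta^2)$ in $H^1(\Omega_+)$. We apply this to both slip lengths and use Theorem~\ref{thm:slip} and \eqref{eq:MM}. The result is $u-u^\varepsilon=(\ell-\ell_*)\varepsilon u^1+\mathcal O(\varepsilon^{3/2})$ in $L^2(\Omega_+)$.
\end{proof}

For these beds, the optimal overlap, which \cite{DG} determines by numerical calibration, is therefore the slip length of the medium measured from $\Gamma_p$.

\section{Conclusions and future work}

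For isotropic media and closed or periodic interfaces, the ICDD coupling of the Stokes and Darcy equations is governed by the identity \eqref{eq:identity}. Under Assumptions~\ref{ass:geo} and~\ref{ass:K} it gives well-posedness with no relation between the permeability and the overlap. Under Assumption~\ref{ass:reg} it shows that the cost of GMRES is controlled by the single number $\sqrt K/\delta$. For smooth thin overlaps, the width $\delta$ acts as the slip length of the resulting model.

Several cases are not covered. Our proof does not apply when the interfaces meet a no-slip wall, as in the lid-driven cavity of \cite{DG}, so Theorem~\ref{thm:wp} does not contain every configuration studied in \cite{DGGQ,DG}. We verified the accuracy condition \eqref{eq:accuracy} only for averaged transfer on meshes that resolve the overlap. Nodal transfer and coarser meshes remain to be analysed. Corollary~\ref{cor:pore} inherits the restrictions of \cite{MM} and does not treat forced infiltration. Finally, Proposition~\ref{prop:sharp}(c) shows that tilted anisotropic media need either a restriction on the parameters or different matching conditions.

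\appendix
\section{Appendix}\label{app}

It suffices to consider real functions. Let $\cN_r(\Gamma)$ be the $r$-neighbourhood of an interface $\Gamma$. By Assumption~\ref{ass:reg}, $\cN_\delta(\Gamma_f)\subset\Omega_p$ and $\cN_\delta(\Gamma_p)\subset\Omega_f$. The Cauchy--Schwarz inequality and the area bound give, for every $w\in L^2(\cN_{\delta/2}(\Gamma))$,
\begin{equation}\label{eq:interior}
\|\rho*w\|_{L^2(\Gamma)}+\delta\|\nabla\rho*w\|_{L^2(\Gamma)}+\delta^{1/2}\|\nabla\rho*w\|_{L^2(\cN_{\delta/4}(\Gamma))}\le C\delta^{-1/2}\|w\|_{L^2(\cN_{\delta/2}(\Gamma))}.
\end{equation}
The functions $\nabla q^g$ and $p^\lambda$ are harmonic. They are therefore unchanged by convolution with $\rho$ on $\cN_{\delta/2}(\Gamma_f)$ and $\cN_{\delta/2}(\Gamma_p)$, respectively.

We use two dual problems. For $F\in H^1_0(\Omega_p)^d$, let $z_F$ solve
\[
\Delta z_F=\Div F\ \text{ in }\Omega_p,\qquad z_F=0\ \text{ on }\Gamma_p,\qquad \partial_nz_F=0\ \text{ on }W_p .
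\]
For $G\in H^1(\Omega_f)$ with zero mean, let $(z_G,r_G)$, with $r_G$ of zero mean, solve
\[
-\Delta z_G+\nabla r_G=0,\quad\Div z_G=G\ \text{ in }\Omega_f,\qquad z_G=0\ \text{ on }\partial\Omega_f .
\]
On $C^2$ domains, standard regularity theory (see \cite[Ch.~IV]{Galdi} for the Stokes system) gives
\begin{equation}\label{eq:regularity}
\|z_F\|_{H^{j+1}}\le C\|F\|_{H^j},\qquad \|z_G\|_{H^{j+1}}+\|r_G\|_{H^j}\le C\|G\|_{H^j},\qquad j=0,1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:trace}

With $n$ the outer normal, Green's formula gives
\[
(\nabla q^g,F)=-\int_{\Gamma_p}g\,\partial_nz_F,\qquad
(p^\lambda,G)=(\nabla u^\lambda,\nabla z_G)=\int_{\Gamma_f}\lambda\cdot(\partial_nz_G-r_Gn).
\]
By \eqref{eq:regularity} and the trace inequality $\|w\|_{L^2(\Gamma)}^2\le C\|w\|_{L^2}\|w\|_{H^1}$,
\[
|(\nabla q^g,F)|\le C\|g\|_p\|F\|_{L^2}^{1/2}\|F\|_{H^1}^{1/2},\qquad
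|(p^\lambda,G)|\le C\|\lambda\|_{L^2(\Gamma_f)}\|G\|_{L^2}^{1/2}\|G\|_{H^1}^{1/2}.
\]
Take $F=\rho*F_0$, with $F_0\in L^2$ supported in $\cN_{\delta/2}(\Gamma_f)$. Then $(\nabla q^g,F)=(\nabla q^g,F_0)$, $\|F\|_{L^2}\le\|F_0\|_{L^2}$ and $\|F\|_{H^1}\le C\delta^{-1}\|F_0\|_{L^2}$. Proceed in the same way with $G=\rho*G_0$, where $G_0$ has zero mean and is supported in $\cN_{\delta/2}(\Gamma_p)$. Denoting by $\overline p$ the mean of $p^\lambda$ on that set, we obtain
\begin{equation}\label{eq:layers}
\|\nabla q^g\|_{L^2(\cN_{\delta/2}(\Gamma_f))}\le C\delta^{-1/2}\|g\|_p,\qquad
\|p^\lambda-\overline p\|_{L^2(\cN_{\delta/2}(\Gamma_p))}\le C\delta^{-1/2}K^{1/2}\|\lambda\|_f .
\end{equation}
We also have $\|\nabla q^g\|_{L^2(\Omega_p)}\le K^{-1/2}\|g\|_X=\delta^{-1/2}|g|_*$. Inserting these three bounds in \eqref{eq:interior} gives the estimates of $\|\sD g\|_f$ and $\|\sS\lambda\|_p$.

For each interface, let $\psi_\Gamma$ be a cutoff equal to $1$ on $\Gamma$, supported in $\cN_{\delta/4}(\Gamma)$, with $|\nabla\psi_\Gamma|\le C/\delta$. Use $\psi_{\Gamma_p}(p^\lambda-\overline p)$ as the extension in \eqref{eq:X}. By \eqref{eq:interior}, \eqref{eq:layers} and $\kappa\le\sqrt K$,
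\[
|\sS\lambda|_*\le\delta^{1/2}\|\nabla(\psi_{\Gamma_p}(p^\lambda-\overline p))\|_{L^2}\le C\delta^{-1}K^{1/2}\|\lambda\|_f=C\sigma\|\lambda\|_f .
\]
Finally, $-K\psi_{\Gamma_f}\nabla q^g$ extends $\sD g$ to $\Omega_f$ and vanishes on $W_f$. By \eqref{eq:interior}, its $H^1$ norm is at most $CK\delta^{-1}\|\nabla q^g\|_{L^2(\Omega_p)}\le C\sigma\|g\|_X$. The stability of the Stokes problem gives \eqref{eq:lift}.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

Let $x=(\lambda,g)\in\Lambda_h$, where $g$ has zero mean. Let $\widetilde\lambda$ and $\widetilde g$ be the extensions of Assumption~\ref{ass:mesh}(iii). Define the symmetric form
\[
\cA((u,p),(z,r))=(\nabla u,\nabla z)-(p,\Div z)-(r,\Div u).
\]
Put $U=(u^\lambda,p^\lambda)$, $U_h=(u_h,p_h)$ and $Y=(z_G,r_G)$. Let $Y_h\in V_h^0\times M_h$ be the Galerkin approximation of $Y$. By Assumption~\ref{ass:mesh}(i)--(ii) and \eqref{eq:regularity}, $\|Y-Y_h\|_{H^1\times L^2}\le C(h/k)\|G\|_{H^1}$.

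Since $u^\lambda-u_h\in H_0^1(\Omega_f)^d$, the equations for $Y$, $U$ and $U_h$ give
\[
-(p^\lambda-p_h,G)=\cA(U-U_h,Y)=\cA(U-U_h,Y-Y_h)=-\cA(U_h,Y-Y_h).
\]
The difference $U_h-(\widetilde\lambda,0)$ belongs to $V_h^0\times M_h$. By Galerkin orthogonality, the last term is therefore $-\cA((\widetilde\lambda,0),Y-Y_h)$. In the same way,
\[
(\nabla(q^g-q_h),F)=-(\nabla\widetilde g,\nabla(z_F-z_{F,h})),
\]
where $z_{F,h}\in Q_h^0$ is the Galerkin approximation of $z_F$. The factor $k$ in the bound for the extensions cancels with the factor $1/k$ in the approximation errors, and we get
\begin{equation}\label{eq:negative}
|(p^\lambda-p_h,G)|\le Ch^{1/2}\|\lambda\|_{L^2(\Gamma_f)}\|G\|_{H^1},\qquad
|(\nabla(q^g-q_h),F)|\le Ch^{1/2}\|g\|_p\|F\|_{H^1}.
\end{equation}

For $\varphi\in L^2(\Gamma)$, let $\rho*(\varphi\,dS)$ be the convolution of $\rho$ with the surface measure $\varphi\,dS$. By duality from \eqref{eq:interior}, its $H^1$ norm is at most $C\delta^{-3/2}\|\varphi\|_{L^2(\Gamma)}$, and it has zero mean if $\varphi$ does. Taking $F$ and $G$ of this form in \eqref{eq:negative} yields
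\[
\|K\rho*\nabla(q^g-q_h)\|_f+\|\rho*(p^\lambda-p_h)\|_p\le CK^{1/2}h^{1/2}\delta^{-3/2}\|x\|=C\sigma(h/\delta)^{1/2}\|x\| .
\]
By the mean value property, this bounds $\|\Pi_h\sT x-\sT_hx\|$. Lastly, Assumption~\ref{ass:mesh}(ii), \eqref{eq:interior} and \eqref{eq:layers} give $\|\sT x-\Pi_h\sT x\|\le C\sigma(h/\delta)\|x\|$. Since $h\le\delta$, the lemma follows.\hfill$\square$

\end{document}
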